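# Connectivity graphs of Hawkes processes with inhibition: only common ancestors can be tested from binned spike trains

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate Hawkes processes are fitted to spike trains in order to decide which neuron acts on which. We determine what such a connectivity graph implies for the data when inhibition is allowed. The model is the stationary rectified Hawkes process with all neurons recorded. Its interaction functions are bounded and compactly supported, with no a priori bound on their size, regularity or support. Spikes are counted in bins of arbitrarily small width.

We prove that the closure of the set of laws produced by a graph depends only on which sets of neurons have a common ancestor, and that it determines these sets. Hence no test with controlled level has non-trivial power to distinguish the direction of a connection, or a direct connection from an indirect one. A simple coincidence test, on the other hand, can reveal common ancestors. If the memory is known to be at most $A$, any further power must come from silences longer than $A/5$. Finally, when one neuron is an ancestor of all the others, every stationary law of binary rasters with full support on a fixed window is exactly that of a Hawkes process with this graph and a sufficiently long memory.

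## 1 Introduction

When several neurons are recorded together, one would like to know how they influence each other. Hawkes processes turn this question into a statistical one. Each spike of neuron $\ell$ modifies the firing rate of neuron $m$ through an *interaction function* $h_\ell^{(m)}$, and an arrow $\ell\to m$ is drawn when this function is not zero. The result is the *connectivity graph*, a particular case of a local independence graph [4].

Reynaud-Bouret, Tuleau-Malot, Rivoirard and Grammont [1] argue that interaction functions should be treated non-parametrically, since nothing is known about their shape. They explain on the chain $3\to2\to1$ how the model separates direct from indirect effects, which cross-correlograms cannot do. They also find that their recordings require negative self-interactions. Their guarantees for Hawkes processes, however, concern non-negative functions that are constant on a fixed partition. They conclude by asking for a Hawkes-like model in which non-stationarity and interactions could be estimated and tested adaptively. This raises a prior question: in the model that their data call for, with inhibition and unknown shapes, which features of the graph can be tested at all?

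Existing results suggest that the whole graph can. For linear processes, second-order statistics determine the interaction functions [5]. Lasso and Bayesian estimates converge under suitable assumptions [3, 6]. Mossel and Sridhar [7] recover the undirected graph from quantized times when the kernels are smooth and non-negative. Local independence can be tested when nuisance functions are estimated fast enough [8].

On the negative side, Shah and Peters [9] proved that conditional independence cannot be tested without assumptions (see also [10–12]). This does not settle our question, because a Hawkes intensity has a rigid additive form and involves only $M^2$ functions of one variable for $M$ neurons. The ambiguities studied in [13, 14] are of another nature: they are caused by an unobserved random input.

The present article answers the question for stationary processes whose spike times are recorded with a finite, arbitrarily fine, resolution. There is no hidden neuron and no hidden input, but we impose no common bound on the size, the regularity or the support of the interaction functions. We show that a graph can then be tested only through the list of the sets of neurons that have a common ancestor. For instance, $1\to2$ cannot be distinguished from $2\to1$, nor the chain $3\to2\to1$ from the complete graph. By contrast, the graph $1\to3\leftarrow2$ can be rejected. To our knowledge, no such classification was available for Hawkes processes.

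Several ideas in the proof come from elsewhere. Hiding information in low-order digits is the device of [9]. Studying testability through the closure of a model follows Bickel and Bühlmann [15], who did so for linear time series. Delays are known to let one non-linear unit do the work of many [16], and the computing power of rectified Hawkes networks of unrestricted size underlies the undecidability result of [17]. Common ancestor models come from [18, 19], and the use of Finner's inequality [20] to test them comes from [21]. Our contribution is to show that the Hawkes model fills the whole common ancestor model, using only the recorded neurons and the prescribed arrows.

Section 2 describes the data and the models. Section 3 identifies the laws that a graph can produce, and Section 4 draws the consequences for tests. All proofs are given in the Additional Files.

**Notations:** There are $M$ neurons, and $N_m$ is the spike train of neuron $m$, seen as a locally finite subset of $\mathbb R$. The number of its spikes in $I$ is $N_m(I)$. A *gap* is the interval between two consecutive spikes of one neuron. We write $x_+=\max(x,0)$, $\#D$ for the cardinal of $D$, and $\mathbf 1$ for a vector of ones.

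## 2 Description of the data and of the models

### 2.1 Rasters

We observe $n$ i.i.d. trials on $(0,T_{max}]$, where $T_{max}$ is a multiple of a bin width $\delta>0$. Both are arbitrary, and $n=1$ covers the case of one long recording. The *raster* of a trial is the array of counts
$$N_m\big(((i-1)\delta,i\delta]\big),\qquad m=1,\dots,M,\quad i=1,\dots,T_{max}/\delta .$$
The *binary raster* only records which counts are non-zero. For two laws $P$ and $Q$, we denote by $d(P,Q)$ the total variation distance between the laws of their rasters. A test is any function of the $n$ rasters with values in $[0,1]$.

### 2.2 Hawkes processes with a given graph

We use the model of [1]. The conditional intensity of neuron $m$ is
$$\lambda^{(m)}(t)=\Big(\nu^{(m)}+\sum_{\ell=1}^M\ \sum_{T\in N_\ell,\,T<t}h_\ell^{(m)}(t-T)\Big)_+ , \tag{1}$$
where $\nu^{(m)}>0$ and the $h_\ell^{(m)}$ are bounded measurable functions vanishing outside $(0,A]$. We call $A$ the *memory*.

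Let $G$ be a directed graph on $\{1,\dots,M\}$, whose arrows join distinct neurons. Cycles are allowed. We denote by $\mathcal H_A(G)$ the set of laws of stationary processes satisfying (1) with $h_\ell^{(m)}=0$ whenever $\ell\ne m$ and $\ell\to m$ is not in $G$. Self-interactions are free.

The subset $\mathcal H_A^+(G)$ is obtained by requiring piecewise constant self-interactions, and cross-interactions of the form $c\,\mathbf 1_{(0,\rho]}$ with $c\ge0$. The unions over $A>0$ are denoted $\mathcal H(G)$ and $\mathcal H^+(G)$.

### 2.3 Common ancestor processes

Neuron $\ell$ is an *ancestor* of $m$ if $\ell=m$ or if a directed path leads from $\ell$ to $m$. Let $\mathcal C(G)$ be the family of the sets of neurons that have a common ancestor.

Take finitely many sets $D_k\in\mathcal C(G)$ and independent Poisson processes $\xi_k$ of intensity 1 on $\mathbb R\times\mathbb R_+$, the first coordinate being time. A *common ancestor process* is a process of the form
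$$N_m=F_m\big((\xi_k)_{k:\,m\in D_k}\big),\qquad m=1,\dots,M. \tag{2}$$
Here $F_m$ is measurable, commutes almost surely with each time shift, and returns a non-empty locally finite set. The set of their laws is denoted $\mathcal A(G)$.

This model depends on $G$ only through $\mathcal C(G)$, and it increases with $\mathcal C(G)$. It has no arrow of time, since $F_m$ may look into the future. For example, let $N_2$ be a Poisson process and let $N_1$ be the same train delayed by 50 ms. This law belongs to $\mathcal A(G)$ when the only arrow of $G$ is $1\to2$.

## 3 Rasters of Hawkes processes

### 3.1 Approximation for an arbitrary graph

For $P\in\mathcal A(G)$, let
$$\gamma_A(P)=P\big(\text{some gap longer than }A/5\text{ meets }(0,T_{max}]\big).$$
A non-empty stationary point process is unbounded in both directions, so $\gamma_A(P)\to0$ when $A\to\infty$. Our main result is the following.

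**Theorem 1.** *For every graph $G$, we have $\mathcal H(G)\subset\mathcal A(G)$. Conversely, for every $P\in\mathcal A(G)$ and every $A>0$,*
$$\inf_{H\in\mathcal H_A^+(G)}d(P,H)\le\gamma_A(P). \tag{3}$$
*In particular, the raster laws of $\mathcal H^+(G)$, of $\mathcal H(G)$ and of $\mathcal A(G)$ have the same closure in total variation.*

The proof occupies Additional Files 1 to 4. Let us explain informally how the graph $1\to2$ can imitate an influence of 2 on 1.

The self-interaction of neuron 1 makes it replay, again and again, its part of a very long stored recording. The stored gaps are slightly modified so that they are all different. Two spikes therefore reveal the current position in the recording. From time to time, neuron 2 listens briefly to neuron 1 and finds this position. It then plays its own part, including the spikes that seem to announce those of neuron 1.

In a general graph there are several independent recordings and no common clock. Each neuron must find the positions of all the recordings that it depends on, and pass them on, possibly around cycles.

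The right-hand side of (3) cannot be replaced by 0. Suppose that the only arrow is $1\to2$, and that $A\le k\delta<T_{max}$. Under any law of $\mathcal H_A(G)$, given that neuron 1 is silent in bins $1,\dots,k$, its firing in bin $k+1$ is independent of the firing of neuron 2 in bin $k$. This is a polynomial identity between raster probabilities, so it is preserved by limits. It fails when $N_2$ is Poisson and $N_1=N_2+\delta$.

### 3.2 Exact representation for a rooted graph

We say that $G$ is *rooted* if some neuron is an ancestor of all the others. In this case, approximation can be turned into equality.

**Theorem 2.** *Let $G$ be rooted, and fix $\delta$ and $T_{max}$. Let $P$ be the law of any stationary $M$-variate point process under which every binary raster has positive probability. Then there exists $H\in\mathcal H^+(G)$ whose binary raster has exactly the same law as under $P$.*

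The proof is in Additional File 4. The memory of $H$ may exceed $T_{max}$.

The assumption holds for every stationary Hawkes process with non-negative interaction functions, whatever its graph. The binary rasters of such a process are therefore also those of a chain, with the neurons in any chosen order. Even an infinite number of such trials cannot separate the two explanations.

## 4 Tests of connectivity

### 4.1 Test of $H_0$: "The neurons of $D$ have no common ancestor"

Let $D$ be a set of $k\ge2$ neurons and let $\alpha\in(0,1)$. Consider the following procedure.

1. For each $m\in D$, compute the proportion $\hat p_m$ of trials in which $m$ fires in the first bin.
2. Compute the proportion $\hat p_D$ of trials in which all the neurons of $D$ fire in this bin.
3. Reject if
$$\hat p_D^{\,k-1}-\prod_{m\in D}\hat p_m>(2k-1)\sqrt{\frac{\log((k+1)/\alpha)}{2n}} .$$

**Theorem 3.** *If $D\notin\mathcal C(G)$, this test has level at most $\alpha$ on $\mathcal H(G)$ for every $n$. If $D\in\mathcal C(G')$, there exists $P\in\mathcal H^+(G')$ under which its power tends to 1 when $n\to\infty$.*

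### 4.2 Test of $H_0$: "The connectivity graph is contained in $G$"

The next result shows that no test separates more pairs of graphs than the previous one.

**Theorem 4.** *Fix $\delta$, $T_{max}$, $\alpha\in(0,1)$ and a graph $G$.*

*(a) Let $P\in\mathcal A(G)$. A test of level $\alpha$ on $\mathcal H_A^+(G)$ has power at most $\alpha+n\gamma_A(P)$ under $P$. A test of level $\alpha$ on $\mathcal H^+(G)$ has power at most $\alpha$ under $P$.*

*(b) Let $P$ be any law whose raster law lies outside the closure described in Theorem 1. Then there are tests of level $\alpha$ on $\mathcal H(G)$ whose power under $P$ tends to 1.*

*(c) Let $G'$ be another graph. There exist $n$ and a test of level $\alpha$ on $\mathcal H(G)$ with power larger than $\alpha$ somewhere on $\mathcal H(G')$ if and only if $\mathcal C(G')\not\subset\mathcal C(G)$.*

Theorems 3 and 4 are proved in Additional File 4.

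All rooted graphs have the same family $\mathcal C(G)$. Hence a test that is valid for the chain $3\to2\to1$ has only trivial power against a direct connection $3\to1$, however strong. Moreover, all cross-interactions in $\mathcal H^+(G)$ are excitatory. By (a), an inhibitory connection between two neurons cannot be detected either.

A known bound on the memory helps only through long silences. Suppose that all intensities under $P\in\mathcal A(G)$ are at least $\nu$. A gap counted in $\gamma_A(P)$ contains an open cell of the grid of step $A/10$ lying in $[-A/5,T_{max}+A/5]$. The power is therefore at most
$$\alpha+nM\,(10\,T_{max}/A+4)\,e^{-\nu A/10}.$$

## 5 Conclusion

For binned recordings of stationary Hawkes processes with unrestricted interaction functions, the testable content of a connectivity graph is exactly its common ancestor model. The negative part of this statement passes to every larger null hypothesis, in particular to non-stationary extensions of (1). A test of directed interactions from binned data in such an extension, as called for in [1], must therefore restrict the interaction functions. It is not enough to prescribe the shape of the cross-interactions, since ours are single positive steps.

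The networks that we build have very large parameters, and their self-interactions vary far below the bin width. We do not suggest that neurons behave in this way, and there is no conflict with results proved under quantitative assumptions. Our results show that conclusions about direction depend on those assumptions. Two questions are left open. Does the same classification hold when spike times are observed exactly? And what is the weakest bound on the interaction functions that makes direction testable?

## References

1. Reynaud-Bouret P, Tuleau-Malot C, Rivoirard V, Grammont F: **Spike trains as (in)homogeneous Poisson processes or Hawkes processes: non-parametric adaptive estimation and goodness-of-fit tests.** Preprint.
2. Brémaud P, Massoulié L: **Stability of nonlinear Hawkes processes.** *Ann. Probab.* 1996, **24**:1563–1588.
3. Hansen NR, Reynaud-Bouret P, Rivoirard V: **Lasso and probabilistic inequalities for multivariate point processes.** *Bernoulli* 2015, **21**:83–143.
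4. Didelez V: **Graphical models for marked point processes based on local independence.** *J. Roy. Statist. Soc. Ser. B* 2008, **70**:245–264.
5. Bacry E, Muzy JF: **First- and second-order statistics characterization of Hawkes processes and non-parametric estimation.** *IEEE Trans. Inform. Theory* 2016, **62**:2184–2202.
6. Sulem D, Rivoirard V, Rousseau J: **Bayesian estimation of nonlinear Hawkes processes.** *Bernoulli* 2024, **30**:1257–1286.
7. Mossel E, Sridhar A: **Detecting mutual excitations in non-stationary Hawkes processes.** arXiv:2601.11717, 2026.
8. Christgau AM, Petersen L, Hansen NR: **Nonparametric conditional local independence testing.** *Ann. Statist.* 2023, **51**:2116–2144.
9. Shah RD, Peters J: **The hardness of conditional independence testing and the generalised covariance measure.** *Ann. Statist.* 2020, **48**:1514–1538.
10. Lundborg AR, Shah RD, Peters J: **Conditional independence testing in Hilbert spaces with applications to functional data analysis.** *J. Roy. Statist. Soc. Ser. B* 2022, **84**:1821–1850.
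11. Boeken P, Skapinakis E, Genin K, Mooij JM: **Topological criteria for hypothesis testing with finite-precision measurements.** arXiv:2601.13946, 2026.
12. Sutherland DJ: **Conditional independence is not (quite) pointwise testable.** arXiv:2609.24221, 2026.
13. Petrillo G: **When is a Hawkes process a Cox process?** arXiv:2612.26908, 2026.
14. Jung J, Lee K: **Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes.** arXiv:2610.19428, 2026.
15. Bickel PJ, Bühlmann P: **What is a linear process?** *Proc. Natl. Acad. Sci. USA* 1996, **93**:12128–12131.
16. Appeltant L, et al.: **Information processing using a single dynamical node as complex system.** *Nature Communications* 2011, **2**:468.
17. Baeumer B, Kresin C: **Undecidability of stationarity for signed ReLU Hawkes processes.** arXiv:2612.04766, 2026.
18. Steudel B, Ay N: **Information-theoretic inference of common ancestors.** *Entropy* 2015, **17**:2304–2327.
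19. Fritz T: **Beyond Bell's theorem: correlation scenarios.** *New J. Phys.* 2012, **14**:103001.
20. Finner H: **A generalization of Hölder's inequality and some probability inequalities.** *Ann. Probab.* 1992, **20**:1893–1901.
21. Renou MO, Wang Y, Boreiri S, Beigi S, Gisin N, Brunner N: **Limits on correlations in networks for quantum and no-signaling resources.** *Phys. Rev. Lett.* 2019, **123**:070403.

## 6 Additional Files

### 6.1 Additional file 1 — Hawkes processes are common ancestor processes

We work with the usual Poisson embedding [2]. There are independent Poisson processes $\Pi_1,\dots,\Pi_M$ of intensity 1 on $\mathbb R\times\mathbb R_+$ such that
$$N_m=\{t:\ (t,z)\in\Pi_m\text{ for some }z\le\lambda^{(m)}(t)\}.$$
The pair $(N,\Pi)$ is stationary, and the part of $\Pi$ after any time $t$ is independent of the history of $(N,\Pi)$ up to $t$. Let $N^r$ be the solution driven by the same $\Pi$ and started at time $-r$ with no past spikes.

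**Lemma 1.** *On every bounded interval, $N^r=N$ with probability tending to 1 when $r\to\infty$. Consequently $\mathcal H(G)\subset\mathcal A(G)$.*

*Proof.* Let $Z(t)$ and $Z^r(t)$ be the total numbers of spikes of $N$ and $N^r$ in $(t-A,t]$. Put
$$c_K=\max_m\nu^{(m)}+K\max_{\ell,m}\|h_\ell^{(m)}\|_\infty .$$
With probability $q_K=e^{-MAc_K}$, independently of the past, $\Pi$ has no point in $(t,t+A]\times[0,c_K]$. A solution with at most $K$ spikes in $(t-A,t]$ is then silent on $(t,t+A]$. In particular, $\pi_0=\mathbb P(Z(0)=0)>0$.

The event $\{Z(-r)=0\}$ is independent of $N^r$, and on this event $N=N^r$ after time $-r$. Hence $N^r$ does not explode, and $\mathbb P(Z^r(t)>K)\le\mathbb P(Z(0)>K)/\pi_0$.

Let $a_k$ be the probability that none of the first $k$ consecutive intervals of length $A$ after $-r$ is silent for both processes. It does not depend on $r$, and
$$a_k-a_{k+1}\ge q_K\big(a_k-(1+1/\pi_0)\,\mathbb P(Z(0)>K)\big).$$
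Letting $k\to\infty$ and then $K\to\infty$ gives $a_k\to0$. The two processes coincide after a common silent interval, which proves the first claim.

The ancestors of $m$ form an autonomous system. So $N_m^r$ is a measurable function of their Poisson processes, and the same holds for its limit in probability $N_m$. This function commutes almost surely with each shift because $(N,\Pi)$ is stationary. Since $\pi_0>0$ and $\nu^{(m)}>0$, the train $N_m$ is non-empty with positive probability, hence almost surely by ergodicity of $\Pi$. We obtain (2) with $\xi_\ell=\Pi_\ell$, where $D_\ell$ is the set of neurons having $\ell$ as an ancestor. □

### 6.2 Additional file 2 — A neuron that follows a tree

In this file and the next one, the unit of time is chosen so that $A=1$.

A *timed tree* is a finite rooted tree whose vertices carry times $t_v$, the root having time 0. The edge entering $v$ is also denoted $v$. It has a *threshold* $c_v\ge0$ and a length $\tau_v\in(0,1/4)$, which is the difference between the times of its ends. A *path* $\pi$ is the non-empty set of edges joining a vertex to one of its descendants, and $\tau(\pi)$ is its total length. We require three properties.

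- **[T1]** The root has one child, and this top edge is strictly shorter than all other edges.
- **[T2]** The latest child of each non-leaf vertex has threshold 0.
- **[T3]** No path has length 1, and $\sum_vk_v\tau_v\ne0$ for every non-zero integer vector $(k_v)$ with $|k_v|\le3$.

Property [T3] can always be obtained by an arbitrarily small change of the times.

Give each neuron a timed tree. Let $R\ge3$ bound their numbers of vertices, and let $\sigma>0$ be the smallest of the numbers $|\sum k_v\tau_v|$ in [T3], over all the trees. Take $w>0$ such that $3Rw<\sigma$ and no path length lies in $[1-Rw,1]$.

The *window* of an edge $v$ is $[\tau_v,\tau_v+w]$. The window of a path $\pi$ with at least two edges and $\tau(\pi)<1$ is $[\tau(\pi),\tau(\pi)+Rw]$. Within one tree, these windows are disjoint. Let $k_v\le R$ be the number of paths of the second kind that end at $v$.

With $C=2^{M+1}R$, define $g_m$ on $(0,1]$ from the tree of neuron $m$ by
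$$g_m=\begin{cases}(C+1)k_v-c_v&\text{on the window of an edge }v,\\ -(C+1)&\text{on the window of a longer path},\\ -(C+1)(R^2+1)&\text{elsewhere},\end{cases}$$
and let $g_m=0$ outside $(0,1]$. For $\beta>0$ and $\rho\in(0,1)$, consider the Hawkes process with intensities
$$\lambda^{(m)}(t)=\beta\Big(1+I_m(t)+\sum_{T\in N_m,\,T<t}g_m(t-T)\Big)_+,\qquad I_m(t)=\sum_{\ell\to m}2^\ell N_\ell([t-\rho,t)). \tag{4}$$
A *run* is a maximal sequence of consecutive spikes of one neuron whose gaps have length at most 1.

**Lemma 2.** *(i) For the process started with no past spikes, the successive gap lengths of any run lie in the windows of the edges of a path, read either downwards or upwards.*

*(ii) There is a stationary version with the same property. It belongs to $\mathcal H_1^+(G)$, and its raster law is continuous in the thresholds.*

*(iii) After a silence of $m$ longer than 1, $\lambda^{(m)}\ge\beta$. After the first spike of a run, $\lambda^{(m)}$ vanishes until the window of the top edge, where it is at least $\beta$. Suppose that a run has followed the tree from the root down to another vertex $u$. Then, until the next spike and for at most one unit of time,*
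$$\lambda^{(m)}(t)=\beta\,(1+I_m(t)-c_v)_+ \tag{5}$$
*when the time since the last spike is in the window of a child $v$ of $u$, and $\lambda^{(m)}(t)=0$ otherwise.*

*Proof.* (i) We use induction on the spikes of the network in chronological order. As long as the claim holds, every neuron has at most $R$ spikes in $[t-1,t)$, so that $I_m(t)\le C$.

Let $T_0<\dots<T_k$ be the current run of $m$, with edges $e_1,\dots,e_k$. Suppose that $\lambda^{(m)}(t)>0$ at some $t\in(T_k,T_k+1]$.

Every lag $t-T_i\le1$ lies in a window. Otherwise the bracket in (4) would be at most
$$1+C+(C+1)R^2-(C+1)(R^2+1)=0 .$$
Moreover, some lag $t-T_i$ lies in the window of a single edge $e$. Otherwise the bracket would be at most $1+C-(C+1)=0$.

Let $\pi$ be the path whose window contains $t-T_k$. If $i<k$, then
$$|\tau(\pi)+\tau_{e_{i+1}}+\dots+\tau_{e_k}-\tau_e|\le2Rw<\sigma .$$
The coefficients of this combination lie between $-1$ and $2$ and have a positive sum, which contradicts the definition of $\sigma$. Hence $i=k$, and we put $e_{k+1}=e$.

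Since edges are shorter than $1/4$, the lags $t-T_{k-1}$ and $t-T_{k-2}$ are smaller than 1 when they exist. They therefore lie in windows. By the definition of $\sigma$ again, $e_k,e_{k+1}$ are the two edges of a path, and $e_{k-1},e_k,e_{k+1}$ are the three distinct edges of a path. So $e_{k+1}$ extends the path in the same direction.

(ii) By (i), the intensities are bounded by $\bar c=\beta(C+1)(R^2+1)$, whatever the thresholds. Almost surely, there are arbitrarily early unit intervals on which $\Pi$ has no point of height at most $\bar c$. The solutions started with no past spikes at the ends of these intervals are consistent with each other. They define the stationary version.

Its raster is determined by the finitely many points of height at most $\bar c$ between the last such interval before 0 and $T_{max}$. For given thresholds, the intensities take finitely many values, and almost surely no point has one of these heights. The raster is thus almost surely unchanged by a small enough change of the thresholds. Continuity follows by dominated convergence.

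(iii) The first two statements follow from (4), [T1] and [T2]. By the proof of (i), and because the root has a single child, the run can only continue with a child $v$ of $u$. In the window of $v$, the last spike contributes $(C+1)k_v-c_v$. Exactly $k_v$ earlier spikes have a lag at most 1, and each contributes $-(C+1)$. This gives (5). □

### 6.3 Additional file 3 — Transmission through the graph

Choose one neuron in each strongly connected component of $G$ that receives no arrow from outside. These neurons are the *sources*, and they form a set $S$. Let $S(m)$ be the non-empty set of sources that are ancestors of $m$. We delete the arrows entering sources, which does not change the sets $S(m)$. For $s\in S(m)$ with $s\ne m$, let $\ell_s(m)$ be the neuron preceding $m$ on a shortest path from $s$.

A set is *admissible* if it is locally finite, unbounded in both directions, and has no gap longer than $1/5$. A *repertoire* consists of an integer $K$ and measurable maps
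$$(j,u)\in\{1,\dots,K\}^{S(m)}\times\mathbb R^{S(m)}\longmapsto x_m(j,u)$$
with admissible values, such that
$$x_m(j,u+t\mathbf 1)=x_m(j,u)-t. \tag{6}$$
When $j$ and $u$ are indexed by the whole of $S$, the useless coordinates are ignored.

Let $L=(L_s)_{s\in S}$ be positive numbers and let $p$ be a probability vector. We denote by $Q_{L,p}$ the law of $(x_m(J,U))_m$, where the variables $J_s\sim p$ and $U_s\sim\mathrm{Unif}[0,L_s]$ are all independent.

**Proposition 1.** *For every $\varepsilon>0$, there exists $L_0$, depending only on $\varepsilon$, $M$ and $T_{max}$, with the following property. Take any repertoire, any $L_s\ge L_0$ whose reciprocals are linearly independent over $\mathbb Q$, and any compact set $\mathcal P$ of probability vectors with positive entries. Then there are laws $H_p\in\mathcal H_1^+(G)$, $p\in\mathcal P$, whose raster laws are continuous in $p$, such that $d(H_p,Q_{L,p})\le6\varepsilon$.*

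*Proof.* An *$\eta$-copy* of a set is obtained by moving each of its points by at most $\eta$. The parameters below are chosen in the order in which they appear.

**Step 1: periods.** Let $\Gamma\ge10$ be large, and put $L_0=\Gamma^2$ and $W=2M\Gamma$. For $m\notin S$, choose $L_m\in[\Gamma,2\Gamma-1]$ so that $1/L_1,\dots,1/L_M$ are linearly independent over $\mathbb Q$. Let $\bar L=\max_mL_m$.

Suppose that each neuron is given a set of *starting times*. We say that $t$ is *$c$-bad* if one of the following holds.

- **[B1]** A source has a starting time in $[t-W-c,\ t+T_{max}+c]$.
- **[B2]** A neuron has a starting time in $[t-c,\ t+T_{max}+c]$.
- **[B3]** Two different neurons have starting times in $[t-W-c,\ t+c]$ at distance at most $c$.

If the starting times are $z_m+L_m\mathbb Z$ with independent uniform phases $z_m$, the probability that 0 is 7-bad is at most
$$\frac{M(W+T_{max}+14)}{\Gamma^2}+\frac{M(T_{max}+14)}{\Gamma}+\frac{14M^2(W+14)}{\Gamma^2}.$$
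We fix $\Gamma$ so that this bound and $2M/L_0$ are both smaller than $\varepsilon$.

The phases for which 0 is 7-bad form a closed subset of the torus $\prod_m\mathbb R/L_m\mathbb Z$. Its indicator is bounded by a continuous function with mean smaller than $\varepsilon$. By Weyl's theorem, the time averages of this function along the translation flow converge uniformly to its mean. Hence there is $\Theta>0$ such that, for *all* phases, the 7-bad times occupy a proportion at most $\varepsilon$ of $[0,\Theta]$. Put $\Theta'=\Theta+W+T_{max}+7$.

**Step 2: a stable repertoire.** Fix $s_m\in S(m)$. By (6), $x_m(j,u)=f_m(j,e)-u_{s_m}$, where $e=(u_s-u_{s_m})_{s\in S(m)\setminus\{s_m\}}$. By Lusin's theorem, $f_m(j,\cdot)$ is, on bounded sets, a limit in measure of admissible-valued functions that are constant on the cells of a cubic grid. The topology is that of vague convergence of counting measures.

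The raster is locally constant at any configuration with no point on a bin boundary. For each $e$, such a point exists only for countably many $u_{s_m}$. We may therefore replace each $f_m$ by a step function, at a cost of at most $\varepsilon$ in the distance $d$, uniformly in $p$.

For almost every $u$, each vector $e$ is now interior to a cell and no point lies on a bin boundary. So there are $\eta\in(0,1/100)$ and a set $\mathcal G\subset\prod_s[0,L_s]$, of normalized measure at least $1-\varepsilon$, such that for all $m$ and $j$:

> **[S]** If $u\in\mathcal G$ and $\|u'-u\|_\infty\le M\eta$, every $2\eta$-copy of $x_m(j,u')$ has the same bin counts as $x_m(j,u)$.

**Step 3: templates.** Let $\mathbb U$ be a finite subset of $[0,\bar L+1]$ that contains 0 and comes within $\eta/2$ of every point of this interval. A *label* of $m$ is a pair $a=(j,u)\in\{1,\dots,K\}^{S(m)}\times\mathbb U^{S(m)}$. Its *template* is
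$$y_{m,a}=\big(x_m(j,u)\cap(1,L_m-1)\big)\cup\{L_m-1\}.$$

Move the points other than $L_m-1$ by at most $\eta$, inside $(1,L_m-1)$ and keeping their order. We do so in such a way that, for each $m$, the positive differences between two points of a template are all distinct, over all pairs and all labels. Let $\kappa>0$ be a lower bound for these differences and for their mutual distances, and let $Y$ be the largest size of a template. Fix
$$\rho=\min\Big(\frac\eta6,\ \frac\kappa7,\ \frac1{4\Theta'}\Big).$$

**Step 4: decoding.** Choose $\theta$ such that $1/\theta$ is an integer and $4MY\theta<\rho$. The *scans* are the intervals $(i\theta,(i+1)\theta)$ for $1\le i<1/\theta$.

Let $m\notin S$. A *scenario* specifies, for each $\ell\to m$, a label $a_\ell$, a lag $b_\ell\in[2,L_\ell-2]$ and a $\rho$-copy of $y_{\ell,a_\ell}-b_\ell$. Using these copies as spike trains in (4) defines an input $I_m$ on $[0,1]$ with at most $2MY$ jumps.

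The spikes of each copy are more than $\rho$ apart. So $I_m(t)\in\{0,\dots,2^{M+1}\}$, and its binary digits tell which neurons fired in $[t-\rho,t)$.

A *reading* assigns a value in $\{0,\dots,2^{M+1}\}$ to each scan. It is *compatible* with a scenario if it equals the input on every scan where the input is constant. We claim:

> **[D]** Two scenarios compatible with the same reading have the same labels, and their lags differ by at most $3\rho$.

Indeed, the two inputs agree on all but $4MY$ scans, whose total length is smaller than $\rho$. Fix $\ell$, and denote its two lags by $b$ and $b'$. The first template has two points $y<y'$ such that $y-b$ and $y'-b$ lie in $[0.2,0.8]$.

If $T$ is the copy of one of them, the inputs agree somewhere in $(T,T+\rho]$. The second scenario thus has a spike of $\ell$ within $\rho$ of $T$. So the second template has points $z,z'$ such that
$$|(y-b)-(z-b')|\le3\rho,\qquad|(y'-b)-(z'-b')|\le3\rho .$$
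Then $|(y'-y)-(z'-z)|\le6\rho<\kappa$. By Step 3, the labels are equal and $z=y$, which proves [D].

We now attach a label $(j,u)$ of $m$ to each reading. Choose a compatible scenario; if there is none, the label is arbitrary. For $s\in S(m)$, let $\ell=\ell_s(m)$ and write $a_\ell=(j',u')$. Put $j_s=j'_s$, and let $u_s$ be a point of $\mathbb U$ nearest to $u'_s+b_\ell$.

**Step 5: trees.** In the tree of each neuron, the root has a single child, with a time in $(0,\theta)$. One generation follows for each scan, with times inside this scan. Thresholds are 0 unless stated otherwise.

- If $m\notin S$, each vertex has $2^{M+1}+1$ children in the next scan. In chronological order, their thresholds are $2^{M+1},\dots,1,0$. A vertex of the last scan thus corresponds to a reading, and hence to a label.
- If $m\in S$, there is one vertex per scan, except in the last scan, where there are $K$. In chronological order, their labels are $(1,0),\dots,(K,0)$.

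Below each vertex of the last scan, attach a chain whose times are the points of the template of its label. All edges are shorter than $1/4$. Choose the top edge short enough for [T1]. Then obtain [T3] by moving the times by less than $\rho/2$, keeping all the previous strict inequalities.

Choose $w$ as in Additional File 2, and so small that $Rw\le\rho/2$ and that $t_v+Rw$ is in the same scan as $t_v$ whenever $t_v$ is in a scan.

Finally, for a source, give the $j$th vertex of the last scan, $j<K$, the threshold
$$1-\frac{1}{\beta w}\log\frac{p_j+\dots+p_K}{p_{j+1}+\dots+p_K}. \tag{7}$$
It lies in $[0,1]$ for all $p\in\mathcal P$ when $\beta$ is large. Let $H_p$ be the stationary process given by Lemma 2. It depends on $p$ only through (7), so its raster law is continuous in $p$. We now let $\beta\to\infty$. All the $o(1)$ terms below are uniform in $p$.

**Step 6: regular behavior of the runs.** Let $\Omega$ be the event that each $\Pi_m$ has a point of height at most $\beta$ above every open interval of length $w$ contained in $[-\Theta'-3\bar L,\ \Theta'+3\bar L]$. Then $\mathbb P(\Omega^c)=o(1)$.

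On $\Omega$, Lemma 2(iii) and [T2] show that a run starting at $t\in[-\Theta'-2\bar L,\ \Theta']$ goes from the root to a leaf. The spike of vertex $v$ falls in $t+[t_v,t_v+Rw]$. This has three consequences.

- For $m\notin S$, if the input equals $c$ throughout a scan shifted by $t$, then by (5) the run takes the child with threshold $c$.
- After time $t+1$, the run is a $\rho$-copy of $t+y_{m,a}$, where $a$ is the label that it has reached.
- The next run starts within $2\rho$ of $t+L_m$.

In addition, no run lasts longer than $L_m-1+\rho$, by Lemma 2(i). So, on $\Omega$, every time in $[-\Theta',\Theta']$ is preceded by the start of a run of $m$ at distance at most $L_m+1$.

Take the starts of the runs as starting times. Since $4\rho\Theta'\le1$, on $\Omega$ those in $[-\Theta',\Theta']$ are within distance 1 of progressions $z_m+L_m\mathbb Z$. A time of $[0,\Theta]$ that is 5-bad for the runs is then 7-bad for these progressions. By Step 1 and stationarity,
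$$\mathbb P(0\text{ is 5-bad})\le\varepsilon+o(1). \tag{8}$$

**Step 7: the labels are correct.** Assume that $\Omega$ holds and that 0 is not 5-bad. Let $-U_s$ be the start of the last run of source $s$ before time 0, and let $(J_s,0)$ be its label.

Suppose that $m$ is at distance $r\ge1$ from $s$ in the graph. We show by induction on $r$ that a run of $m$ starting at $t\in[-2\Gamma(M-r),0]$ has a label $(j,u)$ satisfying
$$j_s=J_s,\qquad|u_s-(U_s+t)|\le r\eta. \tag{9}$$

For each $\ell\to m$, let $t_\ell$ be the last starting time of $\ell$ before $t$. Since [B3] fails, $t-t_\ell\in[5,L_\ell-4]$. The input of $m$ on $[t,t+1]$ is therefore that of a scenario with lags $t-t_\ell$. By Step 6, this scenario is compatible with the reading made by the run. By [D], the scenario chosen in Step 4 has the true labels, and its lags are correct up to $3\rho\le\eta/2$.

Now take $\ell=\ell_s(m)$. If $r=1$, then $\ell=s$, and $t_\ell=-U_s$ because [B1] fails. If $r\ge2$, then $\ell\notin S$ and $t_\ell\ge t-2\Gamma$, so the induction hypothesis applies. In both cases, the label of the run of $\ell$ gives $J_s$ exactly, and $U_s+t_\ell$ up to $(r-1)\eta$. Adding the lag costs at most $\eta/2$. Rounding costs at most $\eta/2$, because $U_s+t\in[0,\bar L+1]$. This proves (9).

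Let $-V_m$ be the start of the last run of $m$ before 0, and let $(j,u)$ be its label. If $m\notin S$, then $V_m\le2\Gamma$ and $r\le M-1$, so (9) applies for all $s\in S(m)$. Hence, on the coordinates in $S(m)$,
$$j=J,\qquad\|u+V_m\mathbf 1-U\|_\infty\le M\eta .$$
The same is trivially true for a source.

Since [B2] fails, $[-1,T_{max}+1]\subset(1-V_m,\ L_m-1-V_m)$. So the bin counts of $N_m$ are those of a $2\eta$-copy of
$$x_m(J,u)-V_m=x_m(J,u+V_m\mathbf 1).$$
By [S], the raster of $N$ equals that of $(x_m(J,U))_m$ whenever $U\in\mathcal G$.

**Step 8: the law of $(J,U)$.** Sources receive no input. They are therefore independent, and the runs of each source form a stationary renewal process. Let $\Lambda$ be the length of a cycle of source $s$, and let $J^\circ$ be the index chosen in this cycle. The index is set to 0 if the run does not go from the root to a leaf.

By (5) and (7), a run that reaches the last scan passes its first $j<K$ vertices without firing with probability $p_{j+1}+\dots+p_K$. Hence
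$$\mathbb P(J^\circ=j,\ \Lambda\ge L_s-1)=p_j-o(1).$$
Also $\mathbb E\Lambda\le L_s+\rho+1/\beta\le L_s+1$. The formula for the age of a stationary renewal process gives, for $0<u<L_s-1$,
$$\mathbb P(J_s=j,\ U_s\in du)=\frac{\mathbb P(J^\circ=j,\ \Lambda>u)}{\mathbb E\Lambda}\,du\ \ge\ \frac{p_j-o(1)}{L_s+1}\,du .$$
For large $\beta$, the law of $(J,U)$ is thus within $2M/L_0+o(1)\le\varepsilon$, in total variation, of the law that defines $Q_{L,p}$.

In particular, $\mathbb P(U\notin\mathcal G)\le2\varepsilon$. By (8) and Step 7, the rasters of $N$ and of $(x_m(J,U))_m$ differ with probability at most $3\varepsilon+o(1)$. Changing the law of $(J,U)$ costs $\varepsilon$, and Step 2 costs another $\varepsilon$. The total is at most $6\varepsilon$ for large $\beta$. □

### 6.4 Additional file 4 — Proofs of the theorems

**Proof of Theorem 1.** The inclusion is Lemma 1. For the converse, take $A=1$ and let $N$ satisfy (2).

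Divide each gap longer than $1/5$ into the smallest number of equal parts of length at most $1/5$. This operation commutes with shifts, and it changes the raster with probability at most $\gamma_1(P)$. We may therefore assume that the $F_m$ have admissible values, and show that the infimum in (3) is then 0.

Each $D_k$ has a common ancestor, hence a common ancestor in $S$. Assign $\xi_k$ to such a source, and let $\zeta_s$ be the collection of the processes assigned to $s$. Then $N_m=F_m(\zeta)$ depends only on $(\zeta_s)_{s\in S(m)}$.

For $u\in\mathbb R^S$, let $\zeta^u$ be obtained by shifting each $\zeta_s$ by $-u_s$ in time. It has the same law as $\zeta$. Fix $s_m\in S(m)$ and put
$$x_m(u)=F_m\big(\zeta^{\,u-u_{s_m}\mathbf 1}\big)-u_{s_m}.$$
For each realization of $\zeta$, this is a repertoire with $K=1$. Denote the corresponding law by $Q_L^\zeta$. For each fixed $u$, we have $x_m(u)=F_m(\zeta^u)$ almost surely.

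The $\zeta_s$ are independent and ergodic, so the action $\zeta\mapsto\zeta^u$ of $\mathbb R^S$ is ergodic. By Fubini's theorem and the mean ergodic theorem, the probability $Q_L^\zeta(\omega)$ of each raster $\omega$ tends in $\mathbb L_2$ to $P(\omega)$ when $\min_sL_s\to\infty$. By dominated convergence,
$$\mathbb E\,d(P,Q_L^\zeta)=\sum_\omega\mathbb E\big(P(\omega)-Q_L^\zeta(\omega)\big)_+\longrightarrow0 .$$

Choose $L$ satisfying the conditions of Proposition 1, and a realization of $\zeta$, such that $d(P,Q_L^\zeta)\le\varepsilon$. The proposition gives $H\in\mathcal H_1^+(G)$ with $d(P,H)\le7\varepsilon$. This proves (3). The statement about closures follows by letting $A\to\infty$. □

**Proof of Theorem 2.** Let $B=T_{max}/\delta$. Let $\Sigma$ be the set of laws of $B$ consecutive terms of a stationary sequence with values in $\{0,1\}^M$. It contains the binary raster law of every stationary point process.

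A probability vector belongs to $\Sigma$ if and only if its first and last $B-1$ terms have the same law, since it then extends to a stationary Markov chain of order $B-1$. Thus $\Sigma$ is the intersection of a simplex with an affine space. The binary raster law $Q^*$ of $P$ has full support, so it lies in the relative interior of $\Sigma$.

The laws of randomly shifted periodic sequences in which every neuron fires are dense in $\Sigma$. To see this, concatenate $k$ independent stretches of length $k$ of a stationary sequence, add one term made of ones, and repeat periodically. The pattern frequencies converge in probability to those of the initial sequence when $k\to\infty$.

We can therefore find periodic laws $Q_1,\dots,Q_K$ of this kind that form an affine basis of the affine hull of $\Sigma$, and such that $Q^*=\sum_jp_j^*Q_j$ with all $p^*_j>0$.

Let $X_m^j$ be the set of times $i\delta$ such that neuron $m$ fires in the $i$th term of the $j$th periodic sequence. Choose $A$ at least five times larger than all the gaps of these sets, and take it as the unit of time. Since $G$ is rooted, there is a single source, and $x_m(j,u)=X_m^j-u$ is a repertoire. When $L\to\infty$, the binary raster law of $Q_{L,p}$ tends to $\sum_jp_jQ_j$, uniformly in $p$.

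Let $\mathcal P$ be a closed ball of radius $r>0$ around $p^*$ in the hyperplane $\sum_jp_j=1$, small enough to contain only positive vectors. Take $H_p$ from Proposition 1. Its binary raster law lies in $\Sigma$; let $\Phi(p)$ be its barycentric coordinates in the basis $(Q_j)$.

The map $\Phi$ is continuous. If $\varepsilon$ is small and $L$ is large, then $\|\Phi(p)-p\|\le r$ on $\mathcal P$. So $p\mapsto p^*+p-\Phi(p)$ maps $\mathcal P$ into itself. By Brouwer's theorem it has a fixed point, and at this point $\Phi(p)=p^*$. □

**Proof of Theorem 3.** We use Finner's inequality [20] in the following form. Let $f_1,\dots,f_k$ be non-negative functions of finitely many independent variables, each variable appearing in at most $r$ of them, with $r\ge1$. Then
$$\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^r)^{1/r}.$$

Let $p_m$ and $p_D$ be the expectations of $\hat p_m$ and $\hat p_D$. If $D\notin\mathcal C(G)$, Lemma 1 shows that each $\Pi_\ell$ enters at most $k-1$ of the trains $N_m$, $m\in D$. Hence $p_D^{k-1}\le\prod_{m\in D}p_m$ on $\mathcal H(G)$.

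Let $x=\sqrt{\log((k+1)/\alpha)/(2n)}$. By Hoeffding's inequality, with probability at least $1-\alpha$ we have $\hat p_D\le p_D+x$ and $\hat p_m\ge p_m-x$ for all $m\in D$. The statistic is then at most $(k-1)x+kx$. This proves the statement about the level.

If $D\in\mathcal C(G')$, let all the neurons of $D$ copy one homogeneous Poisson process, and let the other neurons be independent Poisson processes. This law is in $\mathcal A(G')$. It has $p_D=p_m\in(0,1)$ for all $m\in D$, so that $p_D^{k-1}>\prod_{m\in D}p_m$. By Theorem 1, some $P\in\mathcal H^+(G')$ satisfies the same strict inequality. The law of large numbers concludes the proof. □

**Proof of Theorem 4.** (a) The rejection probabilities of a test under $P$ and under $H$ differ by at most $n\,d(P,H)$. Apply (3), and let $A\to\infty$ for the second statement.

(b) Let $\Delta=\inf_{H\in\mathcal H(G)}d(P,H)>0$. Choose a finite set $E$ of rasters with $P(E^c)\le\Delta/4$. Then $\sum_{\omega\in E}|P(\omega)-H(\omega)|\ge3\Delta/4$ for every $H\in\mathcal H(G)$.

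Let $\hat P$ be the empirical raster law, and reject when $\sum_{\omega\in E}|\hat P(\omega)-P(\omega)|\le\Delta/4$. The power under $P$ tends to 1. Under $H$, a rejection implies $\sum_{\omega\in E}|\hat P(\omega)-H(\omega)|\ge\Delta/2$. By the Markov and Cauchy–Schwarz inequalities, this has probability at most $2\sqrt{\#E/n}/\Delta$. For the finitely many $n$ where this bound exceeds $\alpha$, we use the test that never rejects.

(c) If $\mathcal C(G')\subset\mathcal C(G)$, then $\mathcal H(G')\subset\mathcal A(G')\subset\mathcal A(G)$, and (a) applies. Otherwise, apply Theorem 3 to a set $D\in\mathcal C(G')\setminus\mathcal C(G)$. □
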